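# The Worst-Case Rate of Matrix Splitting Methods for Symmetric Affine Second-Order Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the symmetric linear complementarity problem, bounded iterates of a regular matrix splitting method converge linearly, even if the matrix is indefinite. We ask what replaces this fact for the symmetric affine Second-Order Cone Complementarity Problem (SOCCP). We first show that bounded iterates converge to a solution with error $O(k^{-1/2})$ if exactly one of the cones is nonpolyhedral. If two or more are nonpolyhedral, the error is $O(k^{-1/(d-1)})$, where $d=\prod 2n_i$ and $n_i$ runs over the dimensions of those cones. We then prove lower bounds. The rate $k^{-1/2}$ is attained on a single cone. For $m\ge2$ cones of a common dimension $l\ge17$, we construct a strictly copositive problem on which every regular splitting with solvable subproblems converges, from an open set of initial points, at the exact rate $k^{-1/(D-2)}$ with $D\ge 2(l/17)^m$. The worst-case exponent is thus independent of the dimension for one cone, and is $1/\Theta(l)^m$ for $m\ge 2$ cones of dimension $l\ge 17$.

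**Keywords:** Second-order cone complementarity problem; Matrix splitting method; Rate of convergence; Łojasiewicz exponent

## 1 Introduction

Let $\mathcal K^l=\{(\tau,y)\in\Re\times\Re^{l-1}\mid \tau\ge\|y\|\}$ be the second-order cone of dimension $l$, and let

$$\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}\subset\Re^n .$$

Given a symmetric matrix $M\in\Re^{n\times n}$ and a vector $q\in\Re^n$, we consider the symmetric affine SOCCP:

$$\begin{array}{rl}\text{Find}& z\in\Re^n\\ \text{such that}& z\in\mathcal K,\ \ Mz+q\in\mathcal K,\ \ z^T(Mz+q)=0.\end{array}\tag{1.1}$$

Its solutions are the stationary points on $\mathcal K$ of $\theta(z):=\frac12z^TMz+q^Tz$. The cone $\mathcal K^l$ is polyhedral exactly when $l\le2$. If all $n_i$ equal $1$, then (1.1) is a linear complementarity problem (LCP).

Hayashi, Yamaguchi, Yamashita and Fukushima [8] carried matrix splitting methods over from the LCP to (1.1). For a strictly $\mathcal K$-copositive $M$, they proved that the iterates are bounded and that their accumulation points are solutions. They gave no rate of convergence. For the LCP the rate is known: Luo and Tseng [15] proved linear convergence without any semidefiniteness assumption. For the SOCCP, Zhang and Yang [17] proved linear convergence when $M$ is positive definite.

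For a general $M$, the Kurdyka–Łojasiewicz theory [1, 2] shows that bounded iterates converge at some polynomial rate. That rate is governed by the exponent in a gradient inequality. The general estimates of such exponents [4, 13] deteriorate exponentially with the number $n$ of variables. On the other hand, several related exponents do not depend on the dimension at all. The exponent is $3/4$ for a quadratic function on a sphere or a ball [6, 9], and for classes of piecewise linear-quadratic functions on a sphere [3]. Error bounds for linear systems over $\mathcal K$ hold with an exponent that depends only on $m$ [14]. It is natural to ask which of these behaviors is the true one for (1.1).

In this paper, we show that for two or more cones the answer is neither. Let $\mathcal I:=\{i\mid n_i\ge3\}$ and

$$d:=\begin{cases}1&\text{if }|\mathcal I|=0,\\ 3&\text{if }|\mathcal I|=1,\\ \prod_{i\in\mathcal I}2n_i&\text{if }|\mathcal I|\ge2.\end{cases}\tag{1.2}$$

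We prove a gradient inequality with exponent $d/(d+1)$ for all symmetric $M$ and all $q$ (Theorem 3.1). Bounded iterates of a regular splitting therefore converge linearly if $d=1$, which recovers the rate of [15], and at the rate $O(k^{-1/(d-1)})$ otherwise (Theorem 3.2). For a fixed number of nonpolyhedral cones, $d$ is polynomial in the dimension.

Our main result is that this bound has the right order (Theorem 5.1). It is attained for one cone. For $m\ge2$ cones of dimension $l\ge17$, where $d=(2l)^m$, we construct problems with the exact rate $k^{-1/(D-2)}$ and $D\ge2(l/17)^m$. In these problems $M$ is strictly $\mathcal K$-copositive and has positive definite diagonal blocks, and the limit is an isolated, strictly complementary global minimizer of $\theta$. The slow rate occurs for every regular splitting with solvable subproblems, including the block successive overrelaxation (SOR) method of [8].

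For the upper bound we estimate orders of vanishing on a normalized blow-up by a Bézout number, an idea taken from work on the effective Nullstellensatz [5]. That a few quadratic equations lead to polynomial bounds is familiar from [7]. The lower bound imitates the classical chains $x_{j+1}=x_j^N$; see [11]. The difficulty is to produce a link with $N$ of order $l^2$ from a quadratic function on two cones of dimension $l$. We do this with Kummert's realization theorem for rational inner functions of two variables [12, 10].

The rest of the paper is arranged as follows. Section 2 recalls the method and its descent properties. Section 3 contains the upper bounds. In Section 4 we construct the quadratic form on two cones, and in Section 5 we use it to prove the lower bounds. Section 6 lists what remains open.

## 2 Matrix splitting method and descent inequalities

A splitting of $M$ is a pair $(B,C)$ of possibly nonsymmetric matrices with $M=B+C$.

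**Algorithm 2.1**

**Step 1.** *Take $z^0\in\mathcal K$ and put $k:=0$.*

**Step 2.** *Find any $z^{k+1}$ such that*

$$z^{k+1}\in\mathcal K,\quad Bz^{k+1}+Cz^k+q\in\mathcal K,\quad (z^{k+1})^T(Bz^{k+1}+Cz^k+q)=0.\tag{2.1}$$

**Step 3.** *Stop if $z^{k+1}=z^k$. Otherwise increase $k$ by one and go to Step 2.*

If the algorithm stops, we continue the sequence by repeating its last term. We use the terminology of [8].

**Definition 2.1** *The splitting is regular if $x^T(B-C)x>0$ for all $x\neq0$. It is a $\mathcal K$-Q-splitting if (1.1), with $B$ in place of $M$, is solvable for every $q$. The matrix $M$ is strictly $\mathcal K$-copositive if $z^TMz>0$ for all $z\in\mathcal K\setminus\{0\}$.*

Every $M$ has a regular $\mathcal K$-Q-splitting, for example $B=\beta I$ with $2\beta>\|M\|$. The block SOR splittings in [8, Theorem 3.1] are regular $\mathcal K$-Q-splittings whenever the diagonal blocks $M_{ii}$ are positive definite, since the proof given there uses no other definiteness property.

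We measure the stationarity of $z\in\mathcal K$ by

$$\rho(z):=\min\{\|Mz+q-w\|\mid w\in\mathcal K,\ w^Tz=0\}.$$

Thus $z$ solves (1.1) if and only if $\rho(z)=0$. We write $\delta_k:=\|z^{k+1}-z^k\|$.

**Lemma 2.1** *For a regular $\mathcal K$-Q-splitting there is $\mu>0$ such that every sequence generated by Algorithm 2.1 satisfies*

$$\theta(z^k)-\theta(z^{k+1})\ge\mu\delta_k^2,\qquad \rho(z^{k+1})\le\|C\|\,\delta_k .\tag{2.2}$$

*Every accumulation point solves (1.1). If $M$ is strictly $\mathcal K$-copositive, the sequence is bounded.*

**Proof.** For the second inequality, take $w=Bz^{k+1}+Cz^k+q$ in the definition of $\rho$. The other assertions are [8, Lemma 2.1, Theorems 2.1 and 2.2]. ∎

The next lemma is a form of the standard argument of [1].

**Lemma 2.2** *Let $d\ge1$ and $\mu,c>0$. Suppose that numbers $g_k\in[0,1]$ and $\delta_k\ge0$ satisfy $g_k-g_{k+1}\ge\mu\delta_k^2$ and $g_{k+1}^{d/(d+1)}\le c\delta_k$ for all $k$. Then*

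$$\sum_{j\ge k}\delta_j\le c'g_k^{1/(d+1)},$$

*where $c'$ depends only on $\mu$, $c$ and $d$. Moreover, $g_k\to0$ geometrically if $d=1$, and $g_k=O(k^{-(d+1)/(d-1)})$ if $d>1$.*

**Proof.** Put $\alpha:=d/(d+1)\ge1/2$. If $g_{k+1}\ge g_k/2>0$, then

$$\delta_k\le\frac{g_k-g_{k+1}}{\mu\delta_k}=O\big(g_k^{-\alpha}(g_k-g_{k+1})\big).$$

Otherwise $\delta_k\le(g_k/\mu)^{1/2}=O(g_k^{1-\alpha})$. In both cases $\delta_k=O(g_k^{1-\alpha}-g_{k+1}^{1-\alpha})$, and summation gives the first claim.

We also have $g_k-g_{k+1}\ge\mu c^{-2}g_{k+1}^{2\alpha}$, which settles the case $d=1$. If $d>1$ and all $g_k$ are positive, the same two cases show that $g_{k+1}^{1-2\alpha}-g_k^{1-2\alpha}$ is bounded below by a positive constant. Hence $g_k=O(k^{-1/(2\alpha-1)})$. ∎

## 3 Rate of convergence

In this section we bound $|\theta(z)-\theta(\bar z)|$ by a power of $\rho(z)$. We need two lemmas. The first converts a count of isolated solutions into a gradient inequality, which is valid at nonisolated critical points too.

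**Lemma 3.1** *Let $L$ be a polynomial on $\mathbb C^N$ and let $R$ be a positive integer. Suppose that, whenever $N$ of the functions $x_1,\dots,x_N,\partial_1L,\dots,\partial_NL$ are set equal to constants, the resulting system has at most $R$ isolated solutions. Then, near any critical point $\bar x$ of $L$,*

$$|L(x)-L(\bar x)|^R=O(\|\nabla L(x)\|^{R+1}).$$

**Proof.** We may assume that $F:=\nabla L$ is not identically zero. Let $\pi:X\to\mathbb C^N$ be the normalized blow-up of the ideal $(F_1,\dots,F_N)$. We regard functions on $\mathbb C^N$ as functions on $X$, and use the following standard facts. The variety $X$ is normal, and $\pi$ is proper and is an isomorphism over $\{F\ne0\}$. Further, $X$ is covered by open sets $X_j$ on which all quotients $F_i/F_j$ are regular, and the map $(x,(F_i/F_j)_{i\ne j})$ has finite fibers on $X_j$.

Let $E$ be an irreducible component of $\pi^{-1}(\{F=0\})$. It has dimension $N-1$. Suppose that it meets $X_1$, say, and let $r$ be the order of $F_1$ along $E$. We claim that $r\le R$.

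Since the fibers are finite, we can choose $N-1$ functions $g_2,\dots,g_N$ among the $x_i$ and the $F_i/F_1$, $i\ne1$, that are local coordinates on $E$ at a general point $e$. The variety $X$ is smooth at $e$. We complete these functions to local analytic coordinates $g_1,\dots,g_N$ on $X$ such that $F_1=g_1^r$. For small $\varepsilon\ne0$, the equations

$$F_1=\varepsilon,\qquad g_j=g_j(e)\quad(j=2,\dots,N)$$

have exactly $r$ solutions near $e$. Their images are $r$ distinct isolated solutions of a system of the kind in the statement, because $F_i/F_1=g_j(e)$ can be rewritten as $F_i=\varepsilon g_j(e)$. This proves the claim.

The differential $dL=\sum_iF_i\,dx_i$ is divisible by $g_1^r$ near $e$. Hence $L$ has a constant value $c_E$ on $E$, and $L-c_E$ vanishes to order at least $r+1$ along $E$. Since $R(r+1)\ge(R+1)r$, the function $(L-c_E)^R/F_1^{R+1}$ has no pole along $E$.

Remove from $\mathbb C^N$ the closed sets $\pi(E)$ with $c_E\ne L(\bar x)$. This leaves a Zariski open set $U\ni\bar x$. On $X_j\cap\pi^{-1}(U)$ the function $(L-L(\bar x))^R/F_j^{R+1}$ has no polar divisor, so it is regular by normality. Thus $|L-L(\bar x)|^R/\|F\|^{R+1}$ is locally bounded on $\pi^{-1}(U)$. By properness it is bounded over a small ball around $\bar x$. ∎

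For a single cone the signature of the Lorentz form gives a better estimate. The exponent is the one found for the sphere in [6].

**Lemma 3.2** *Let $J=\operatorname{diag}(1,-I,0)$, where the zero block may be absent, and let $f$ be a real quadratic function. Let $(x^j,\lambda^j)\to(\bar x,\bar\lambda)$ be a real sequence such that*

$$(x^j)^TJx^j=0,\qquad e^j:=\nabla f(x^j)-\lambda^jJx^j\to0 .$$

*Then $|f(x^j)-f(\bar x)|=O(\|e^j\|^{4/3})$ along a subsequence.*

**Proof.** We omit the index $j$, pass to subsequences freely, and write $[x,y]:=x^TJy$. After subtracting $\frac12\bar\lambda[x,x]+f(\bar x)$ from $f$, we may assume that $\bar\lambda=0$ and that, for a symmetric matrix $H$,

$$f=\tfrac12\zeta^TH\zeta,\qquad e=H\zeta-\lambda Jx,\qquad \zeta:=x-\bar x .$$

We will use the estimate $|v^THv|=O(\|Hv\|^2)$, which holds uniformly in $v$.

*Case 1: $J\bar x\ne0$.* Put $T:=\{v\mid[\bar x,v]=0\}$, $W:=\Re\bar x+\ker J$ and $\eta:=\operatorname{dist}(x,W)$. On $T$ the form $[\cdot,\cdot]$ is negative semidefinite with kernel $W$. If $(\tau,y)$ denotes the first two blocks of $x$, then

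$$[\bar x,x]=\tfrac12\tau\bar\tau\,\|y/\tau-\bar y/\bar\tau\|^2 .$$

So $[\bar x,x]$ lies between two positive multiples of $\eta^2$.

If $\lambda=O(\|e\|^{2/3})$, the claim follows from $f=O(\|H\zeta\|^2)$. We may therefore assume that $\lambda\ne0$ and $\|e\|^{2/3}=o(|\lambda|)$. Then $J\bar x=\lim H\zeta/\lambda$ lies in the range of $H$, so $\ker H\subset T$. Let $P$ be the orthogonal projector onto $\ker H$. We have $PJ\bar x=0$ and $PJ\zeta=-Pe/\lambda$. The kernel of the map $v\mapsto(Hv,PJv)$ is $W_0:=W\cap\ker H$, and hence

$$\operatorname{dist}(v,W_0)=O(\|Hv\|+\|PJv\|).\tag{3.1}$$

Write $\zeta=\zeta_0+\zeta_1$ with $\zeta_0\in W_0$ and $\zeta_1\perp W_0$. By (3.1),

$$\eta\le\|\zeta_1\|=O(|\lambda|+\|e\|/|\lambda|).$$

Since $\zeta_0^Te=-\lambda[\zeta_0,x]=O(|\lambda|\eta^2)$, we obtain

$$2f=\zeta^Te-\lambda[\bar x,x]=O(\|\zeta_1\|\|e\|+|\lambda|\|\zeta_1\|^2).$$

If $\lambda^2=O(\|e\|)$, the right side is $O(\|e\|^2/|\lambda|)=O(\|e\|^{4/3})$, as required.

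It remains to consider $\|e\|=o(\lambda^2)$. Then $\zeta_1/\lambda$ has a limit $v$, and $Hv=J\bar x$. From $[\bar x,\zeta_1]=[\bar x,x]=O(\lambda^2)$ we get $v\in T$. Consequently

$$[\bar x,x]=v^TH\zeta=v^Te+\lambda[v,x]=v^Te+\lambda[v,\zeta_1].\tag{3.2}$$

Dividing by $\lambda^2$ gives $[v,v]=\lim[\bar x,x]/\lambda^2\ge0$, so $v\in W$. Now $[v,x]$ is a fixed multiple of $[\bar x,x]$, and (3.2) yields $\eta^2=O(\|e\|)$.

Write $Jx=\gamma J\bar x+O(\eta)$ with $\gamma$ bounded, and put $\xi:=\zeta-\lambda\gamma v$. Then $H\xi=e+O(|\lambda|\eta)$, $PJ\xi=-Pe/\lambda$ and $\eta=\operatorname{dist}(\xi,W)$. By (3.1), $\eta=O(\|e\|/|\lambda|+|\lambda|\eta)$, so that $|\lambda|\eta=O(\|e\|)$. Since $v^THv=[\bar x,v]=0$, we conclude that

$$f=\tfrac12\xi^TH\xi+\lambda\gamma[\bar x,x]=O(\|e\|^2+|\lambda|\eta^2)=O(\|e\|^{3/2}).$$

*Case 2: $J\bar x=0$.* Here $[\zeta,\zeta]=0$ and $e=H\zeta-\lambda J\zeta$. We may remove from $\zeta$ its component in $\ker H\cap\ker J$, and assume $\zeta\ne0$. If $\|\zeta\|=O(\|e\|)$, the claim is clear. Otherwise $e/\|\zeta\|\to0$, and $\zeta/\|\zeta\|$ tends to a unit vector $\bar\zeta$ with $H\bar\zeta=0$. Hence $J\bar\zeta\neq0$. Case 1, applied to the form $\frac12v^THv$ and the sequence $\zeta/\|\zeta\|$, gives $f/\|\zeta\|^2=O((\|e\|/\|\zeta\|)^{4/3})$. This implies the claim. ∎

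With these lemmas we can prove the gradient inequality.

**Theorem 3.1** *Let $M$ be any symmetric matrix, let $q$ be any vector, and let $d$ be given by (1.2). For each $\bar z\in\mathcal K$ there is $c>0$ such that*

$$|\theta(z)-\theta(\bar z)|^{d/(d+1)}\le c\,\rho(z)\tag{3.3}$$

*for all $z\in\mathcal K$ near $\bar z$.*

**Proof.** Suppose that (3.3) fails with $c=j$ at points $z^j\to\bar z$. Then $\rho(z^j)\to0$, and the vectors $w^j$ attaining $\rho(z^j)$ converge to $M\bar z+q$. Let $J_i=\operatorname{diag}(1,-I)$ have order $n_i$. After passing to a subsequence, each block $i$ is of one of the following types for all $j$:

(A) $z_i^j\in V_i$ and $w_i^j\perp V_i$ for a fixed subspace $V_i$;

(B) $i\in\mathcal I$, $(z_i^j)^TJ_iz_i^j=0$ and $w_i^j=\lambda_i^jJ_iz_i^j$ with $|\lambda_i^j|\le1$;

(C) $i\in\mathcal I$, $(w_i^j)^TJ_iw_i^j=0$ and $z_i^j=-\lambda_i^jJ_iw_i^j$ with $|\lambda_i^j|\le1$.

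Indeed, (A) covers polyhedral blocks, zero blocks and interior blocks, with $V_i$ the span of a face. In the remaining case $z_i^j$ is a nonzero boundary point and $w_i^j$ is a multiple of $J_iz_i^j$. This gives (B) or (C), according to the size of the multiple. We may assume that all $\lambda_i^j$ converge.

Let the vector $x$ consist of orthonormal coordinates of $z_i\in V_i$ for type (A), of $z_i$ for type (B), and of $(z_i,w_i)$ for type (C). Put $x_i:=z_i$ for type (B) and $x_i:=w_i$ for type (C), and define

$$f(x):=\theta(z)-\sum_{\rm (C)}w_i^Tz_i,\qquad L(x,\lambda):=f(x)-\frac12\sum_{\rm (B),(C)}\lambda_i\,x_i^TJ_ix_i .$$

Then

$$L(x^j,\lambda^j)=f(x^j)=\theta(z^j),\qquad\|\nabla L(x^j,\lambda^j)\|\le\rho(z^j),$$

and $(x^j,\lambda^j)$ converges to a critical point of $L$.

Consider a system as in Lemma 3.1 for this $L$, and first substitute for those $\lambda_i$ that are set equal to constants. Each remaining $\lambda_i$ occurs, linearly, in at most $n_i$ equations. The equations $\partial L/\partial\lambda_i=\text{const}$ are quadratic in $x$, and all the others are affine in $x$. We group the variables into $x$ and the individual $\lambda_i$. By the multihomogeneous Bézout theorem [16], the number of isolated solutions is at most the sum, over all assignments of one equation to each remaining $\lambda_i$ occurring in it, of the product of the degrees in $x$ of the unassigned equations. This sum is at most $\prod_{\rm (B),(C)}2n_i$.

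Lemma 3.1 now contradicts the choice of $z^j$, except when $|\mathcal I|=1$ and the nonpolyhedral block has type (B) or (C). In that case Lemma 3.2 gives the contradiction. ∎

**Theorem 3.2** *Let $(B,C)$ be a regular $\mathcal K$-Q-splitting of the symmetric matrix $M$, and let $d$ be given by (1.2). Suppose that the sequence $\{z^k\}$ generated by Algorithm 2.1 is bounded, as it is when $M$ is strictly $\mathcal K$-copositive. Then it converges to a solution $z^*$ of (1.1). The convergence is R-linear if $d=1$. If $d>1$, then*

$$\|z^k-z^*\|=O(k^{-1/(d-1)}),\qquad\theta(z^k)-\theta(z^*)=O(k^{-(d+1)/(d-1)}).$$

**Proof.** The values $\theta(z^k)$ decrease to a limit $\theta^*$, which is the value of $\theta$ on the compact set of accumulation points. Cover this set by finitely many neighborhoods from Theorem 3.1. By (2.2), Lemma 2.2 applies to $g_k=\theta(z^k)-\theta^*$ for large $k$. This gives convergence and the rates. The limit is a solution by Lemma 2.1. ∎

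The same argument gives an error bound.

**Corollary 3.1** *Let $M$ be symmetric and strictly $\mathcal K$-copositive. Let $\theta^*$ be the minimum of $\theta$ on $\mathcal K$, and let $S$ be the set of minimizers. There are $c,\varepsilon>0$ such that $\operatorname{dist}(z,S)^{d+1}\le c(\theta(z)-\theta^*)$ whenever $z\in\mathcal K$ and $\theta(z)\le\theta^*+\varepsilon$.*

**Proof.** The level sets of $\theta$ on $\mathcal K$ are compact and shrink to $S$. So (3.3) holds on one of them with $\theta(\bar z)=\theta^*$ and a single constant. Start Algorithm 2.1 at $z$ with a fixed regular $\mathcal K$-Q-splitting. By Lemma 2.2, the iterates converge to a point of $S$ within distance $O((\theta(z)-\theta^*)^{1/(d+1)})$ of $z$. ∎

## 4 A quadratic form on two cones

In this section we construct a quadratic function on $\mathcal K^l\times\mathcal K^l$ that has a curve of minimizers, along which some affine function vanishes to an order proportional to $l^2$. The curve is described through the multipliers $\lambda=(\lambda_1,\lambda_2)$ of the two cone constraints.

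Put

$$a:=\lambda_1\lambda_2-1,\qquad b:=\lambda_1+\lambda_2,\qquad\Omega:=\{\lambda\mid\lambda_1,\lambda_2>-1,\ (\lambda_1+1)(\lambda_2+1)\ge2\}.$$

The set $\Omega\subset\Re^2$ is convex. On it we have $a+b\ge0$ and $b\ge2\sqrt2-2$, so that

$$a+cb\ge\max\{|a|,b\}>0\qquad(\lambda\in\Omega,\ c\ge2).\tag{4.1}$$

For a polynomial $P(\lambda)$ of degree at most $r$ in each variable, define the polynomial

$$\hat P(\zeta):=(1-\zeta_1)^r(1-\zeta_2)^rP(\lambda),\qquad\lambda_j=\mathrm i\,\frac{1+\zeta_j}{1-\zeta_j}.$$

**Definition 4.1** *Two real polynomials $P,Q$ of degree at most $r$ in each variable form a stable pair of degree $r$ if $\hat P+\mathrm i\hat Q$ has no zero with $|\zeta_1|\le1$ and $|\zeta_2|\le1$.*

By compactness, stability survives small real perturbations of the coefficients.

Stable pairs arise as follows. Let

$$\psi(s)=c_0-\sum_{j=1}^r\frac{c_j}{s+s_j}\qquad(c_1,\dots,c_r>0)\tag{4.2}$$

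with $c_0$ real and the $s_j$ real and distinct. Put $Q:=\prod_j(a+s_jb)$ and $P:=\psi(a/b)Q$. The $r$ roots $s_j'$ of $\psi(s)=-\mathrm i$ lie in the open lower half-plane, and $P+\mathrm iQ=(c_0+\mathrm i)\prod_j(a-s_j'b)$. In degree one we have $\hat a=-2(1+\zeta_1\zeta_2)$ and $\hat b=2\mathrm i(1-\zeta_1\zeta_2)$. So $\hat a-s_j'\hat b$ can vanish only where $|\zeta_1\zeta_2|>1$, and $(P,Q)$ is stable.

We will use the following realization theorem. The degree of a rational function in one of its variables is the larger of the degrees of its numerator and denominator in lowest terms.

**Proposition 4.1** [12, 10] *Let $\varphi(\zeta_1,\zeta_2)$ be a rational function that is analytic on the closed unit bidisk and has modulus one where $|\zeta_1|=|\zeta_2|=1$. Let $d_j$ be its degree in $\zeta_j$. Then there is a unitary matrix $U$ of order $1+d_1+d_2$, with scalar block $U_{11}$, such that*

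$$\varphi=U_{11}+U_{12}Z(I-U_{22}Z)^{-1}U_{21},\qquad Z=\operatorname{diag}(\zeta_1I_{d_1},\zeta_2I_{d_2}).$$

**Lemma 4.1** *Let $(P,Q)$ be a stable pair of degree $r$. Suppose that $Q$ has no zero in $\Omega$ and that its coefficient of $\lambda_1^r\lambda_2^r$ is nonzero. Let $e\ge2r$ and $\Lambda:=\operatorname{diag}(\lambda_1I_e,\lambda_2I_e)$. Then there are $\alpha\in\Re$, $g\in\Re^{2e}$ and a real symmetric matrix $A$ such that $u:=P/Q$ satisfies*

$$A+\Lambda\succ0,\qquad u(\lambda)=\alpha-g^T(A+\Lambda)^{-1}g\qquad(\lambda\in\Omega).\tag{4.3}$$

**Proof.** Apply Proposition 4.1 to

$$\varphi:=\frac{u-\mathrm i}{u+\mathrm i}=\frac{\hat P-\mathrm i\hat Q}{\hat P+\mathrm i\hat Q}.$$

Its degrees satisfy $d_1,d_2\le r$. The polynomials $\Delta:=\det(I-U\operatorname{diag}(1,Z))$ and $\Delta_0:=\det(I-U_{22}Z)$ have degree at most $d_j$ in $\zeta_j$, and $\Delta/\Delta_0=1-\varphi$. They are coprime, since a common factor would lower one of the degrees of $\varphi$. Hence $\Delta$ divides $\hat Q$. By the assumptions on $Q$, it follows that $\det(I-U)=\Delta(1,1)\neq0$, and that $\Delta\ne0$ at the points corresponding to $\Omega$.

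Write the Hermitian matrix $T:=\mathrm i(I+U)(I-U)^{-1}$ as

$$T=\begin{pmatrix}\alpha&-g^*\\-g&A\end{pmatrix}.$$

For the moment let $\Lambda=\operatorname{diag}(\lambda_1I_{d_1},\lambda_2I_{d_2})$, so that $Z=(\Lambda-\mathrm iI)(\Lambda+\mathrm iI)^{-1}$. At a generic $\lambda$, put

$$x:=(I-U_{22}Z)^{-1}U_{21},\qquad\xi:=\tfrac12(u+\mathrm i)(1,Zx),\qquad y:=-(u+\mathrm i)(\Lambda+\mathrm iI)^{-1}x .$$

From $U(1,Zx)=(\varphi,x)$ we get $(I-U)\xi=\mathrm i(1,y)$ and $(I+U)\xi=(u,-\Lambda y)$. Thus $T(1,y)=(u,-\Lambda y)$, which means that $u=\alpha-g^*(A+\Lambda)^{-1}g$.

Suppose that $(A+\Lambda)y=0$ for some $\lambda\in\Omega$ and $y\ne0$. Then $\xi:=\mathrm i(I-U)^{-1}(0,y)$ is nonzero, and

$$2\xi=(-g^*y,\,-(\Lambda-\mathrm iI)y),\qquad 2U\xi=(-g^*y,\,-(\Lambda+\mathrm iI)y).$$

So $\xi=\operatorname{diag}(1,Z)U\xi$, which contradicts $\Delta\ne0$. Therefore $A+\Lambda$ is nonsingular on the connected set $\Omega$. It is positive definite for large $\lambda$, and hence throughout $\Omega$.

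Separating real and imaginary parts gives real data with block sizes $2d_1$ and $2d_2$. We enlarge both sizes to $e$ by appending an identity matrix to $A$ and zeros to $g$. ∎

The lemma provides matrices of order $O(r)$ for an open family of functions with about $r^2$ coefficients. We now choose four such functions.

**Lemma 4.2** *Let $r\ge1$ and $e_0,\dots,e_3\ge2r+2$. There are functions $u_0,\dots,u_3$ of the form (4.3), with data $(\alpha_\nu,g_\nu,A_\nu)$ and block sizes $e_\nu$, and functions $\lambda(t)=(\lambda_1(t),t)$ and $\sigma(t)$ of $t>0$, such that:*

(a) *$\|g_0\|\le1/8$, $u_0(1,1)=0$ and $\partial_1u_3(1,1)>0$;*

(b) *$|\lambda_1(t)-1/t|\le1/4$, $\lambda(t)-(\frac14,\frac14)\in\Omega$ and $u_0(\lambda(t))=\lambda_1(t)-1/t$;*

(c) *$|\sigma(t)|\le1/2$, and at $\lambda(t)$ we have $u_1=\sigma$ and $u_2=-u_3=\sigma/(1+\sigma)$;*

(d) *$\lambda$ and $\sigma$ are analytic near $t=1$, $\lambda(1)=(1,1)$, and $\sigma$ has a zero of order exactly $r(r+1)$ at $t=1$.*

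**Proof.** Define

$$Q_0:=\prod_{j=1}^r\big(a+(2j+1)b\big),\qquad \frac{P_0}{Q_0}:=\sum_{j=1}^r\frac a{a+(2j+1)b}+\varepsilon_0\frac{(\lambda_2-1)^r}{Q_0}.$$

For $\varepsilon_0=0$ the pair $(P_0,Q_0)$ comes from a function (4.2). Fix $\varepsilon_0>0$ so small that it is still stable of degree $r$. By (4.1), Lemma 4.1 applies. Moreover $P_0/Q_0$ is bounded on $\Omega$, because $|\lambda_2-1|\le b+4$ there.

Put $u_0:=\varepsilon P_0/Q_0$, where $\varepsilon\in(0,1/2]$ is small. Multiplication by $\varepsilon$ multiplies the vector $g$ in (4.3) by $\sqrt\varepsilon$. So we may assume that $\|g_0\|\le1/8$ and that $|u_0|\le1/4$ on $\Omega$. Clearly $u_0(1,1)=0$.

If $t>0$ and $|\lambda_1-1/t|\le1/4$, then $(\lambda_1-\frac14,t-\frac14)\in\Omega$, since $(1/t+\frac12)(t+\frac34)>2$. The intermediate value theorem therefore gives a number $\lambda_1(t)$ satisfying (b). For $t$ near $1$ we choose the analytic solution with $\lambda_1(1)=1$, which exists for small $\varepsilon$ by the implicit function theorem. The equation in (b) says that $a=\lambda_2u_0$ at $\lambda(t)$, that is,

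$$a\left(1-\varepsilon t\sum_{j=1}^r\frac1{a+(2j+1)b}\right)=\frac{\varepsilon\varepsilon_0\,t\,(t-1)^r}{Q_0}.$$

Hence, for small $\varepsilon$, the function $a(\lambda(t))$ has a zero of order exactly $r$ at $t=1$.

Next define

$$P_1:=aQ_0-\varepsilon\lambda_2P_0,\qquad Q_1:=\prod_{j=1}^{r+1}(a+2jb),$$

$$u_1:=\frac{P_1+\varepsilon a^{r+1}}{Q_1},\qquad u_2:=\frac{P_1+\varepsilon a^{r+1}}{Q_1+\varepsilon a^{r+1}},\qquad u_3:=\frac{P_1-\varepsilon a^{r+1}}{Q_1+\varepsilon a^{r+1}}.$$

As $\varepsilon\to0$, each pair of numerator and denominator tends to $(aQ_0,Q_1)$. This pair comes from the function

$$\psi(s)=\frac{s(s+3)(s+5)\cdots(s+2r+1)}{(s+2)(s+4)\cdots(s+2r+2)}.$$

Its zeros and poles interlace, and the largest of them is a zero. So $\psi$ has the form (4.2), and the three pairs are stable of degree $r+1$ for small $\varepsilon$. By (4.1) we have $|a|^{r+1}\le Q_1$ on $\Omega$, so Lemma 4.1 applies to all three. The derivative $\partial_1u_3(1,1)$ is positive for $\varepsilon=0$, and hence for small $\varepsilon$.

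Finally, $P_1(\lambda(t))=0$ for all $t>0$. Thus (c) and (d) hold with $\sigma(t):=(\varepsilon a^{r+1}/Q_1)(\lambda(t))$. ∎

We write a point of $\mathcal K^l\times\mathcal K^l$ as $z=(\tau_1,y_1,\tau_2,y_2)$, and put $t(z):=\tau_1/\tau_2$ when $\tau_1,\tau_2>0$. Let $\mathcal B:=\operatorname{bd}\mathcal K^l\setminus\{0\}$. With $\sigma$ from Lemma 4.2, define

$$\tilde\sigma:=\frac{\sigma}{1+\sigma},\qquad\Phi(t,p):=p_1^2\,\sigma(t)+(p_2^2-p_3^2)\,\tilde\sigma(t)\quad(p\in\Re^3).$$

**Proposition 4.2** *Let $r\ge1$ and $l\ge8r+9$. There are a quadratic form $\Theta(z,p)$ on $\Re^{2l}\times\Re^3$, an affine function $\ell(z)$, and an analytic map $Z(t,p)$, defined for $t$ near $1$ and $p_3\neq0$, with the following properties.*

(a) *$\Theta(z,p)\ge\Phi(t(z),p)$ for all $p$ and all $z\in\mathcal K^l\times\mathcal K^l$ with $\tau_1,\tau_2>0$.*

(b) *The form $\Theta(\cdot,0)$ is strictly copositive on $\mathcal K^l\times\mathcal K^l$, and its two diagonal blocks are positive definite.*

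(c) *The point $Z(t,p)$ has $\tau_1>0$ and $\tau_1/\tau_2=t$. If $\partial_t\Phi(t,p)=0$, then $Z(t,p)\in\mathcal B^2$ and $\Theta(Z(t,p),p)=\Phi(t,p)$. If $p_2=1$, then $\ell(Z(t,p))=\tilde\sigma(t)$.*

(d) *If $\bar p_3\ne0$, then for $(z,p)$ near $(Z(1,\bar p),\bar p)$ with $z\in\mathcal B^2$,*

$$\|z-Z(t(z),p)\|^2=O\big(\Theta(z,p)-\Phi(t(z),p)\big).$$

**Proof.** Use Lemma 4.2 with $e_0+\dots+e_3=l-1$. Split $y_i=(y_i^0,\dots,y_i^3)$ accordingly, and put $y^\nu:=(y_1^\nu,y_2^\nu)$. With the convention $p_0:=\tau_1$, define

$$\Theta(z,p):=2\tau_1\tau_2+\frac12\sum_{i=1}^2(\tau_i^2-\|y_i\|^2)+\sum_{\nu=0}^3\Big(\alpha_\nu p_\nu^2-2p_\nu g_\nu^Ty^\nu+(y^\nu)^TA_\nu y^\nu\Big).$$

Let $H_\nu(t)$ be the value of $A_\nu+\Lambda$ at $\lambda(t)$, and let $\eta^\nu=(\eta^\nu_1,\eta^\nu_2):=H_\nu^{-1}g_\nu$. By Lemma 4.2(a) and (b), $H_\nu\succeq\frac14I$ and $\|\eta^0\|\le\frac12$. Differentiation of (4.3) gives

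$$\partial_iu_\nu(\lambda(t))=\|\eta_i^\nu(t)\|^2.\tag{4.4}$$

Let $t=t(z)$ and $\lambda=\lambda(t)$. Then

$$2\tau_1\tau_2-\lambda_1\tau_1^2-\lambda_2\tau_2^2=\tau_1^2(1/t-\lambda_1)=-p_0^2\,u_0(\lambda).$$

We add and subtract $\sum_i\lambda_i(\tau_i^2-\|y_i\|^2)$ in $\Theta$ and complete the squares. The terms in $u_0$ cancel, and we obtain

$$\Theta(z,p)=\Phi(t,p)+\sum_{\nu=0}^3(y^\nu-p_\nu\eta^\nu)^TH_\nu(y^\nu-p_\nu\eta^\nu)+\sum_{i=1}^2\big(\tfrac12+\lambda_i\big)(\tau_i^2-\|y_i\|^2).\tag{4.5}$$

Since $\frac12+\lambda_i\ge\frac14$, this proves (a).

For $p=0$, identity (4.5) gives

$$\|(y_1,y_2)\|\le\tfrac12\tau_1+2\sqrt\Theta,\qquad\tau_1^2+\tau_2^2\le\|(y_1,y_2)\|^2+4\Theta .$$

Hence $\|z\|^2\le c\,\Theta(z,0)$ for an absolute constant $c$. By continuity this holds on all of $\mathcal K^l\times\mathcal K^l$. Next, each $\lambda_i$ takes every value above $-1$ on $\Omega$, so both diagonal blocks of every $A_\nu$ are $\succeq I$. Also $\alpha_0\ge0$, because $u_0(1,1)=0$.The $i$th diagonal block of $\Theta(\cdot,0)$ is therefore at least $\frac12\tau_i^2-\frac14|\tau_i|\|y_i\|+\frac12\|y_i\|^2$. This proves (b).

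Define $Z(t,p)$ by

$$\tau_1:=\left(\frac{\sum_{\nu=1}^3p_\nu^2\|\eta_1^\nu\|^2}{1-\|\eta_1^0\|^2}\right)^{1/2},\qquad\tau_2:=\frac{\tau_1}t,\qquad y^\nu:=p_\nu\eta^\nu\quad(\nu=0,\dots,3).\tag{4.6}$$

By (4.4) and Lemma 4.2(a), $\eta_1^3(1)\ne0$. So $\tau_1>0$ and $Z$ is analytic for $t$ near $1$ and $p_3\ne0$. By construction $\|y_1\|=\tau_1$.

Differentiating $\Phi$ and the equation in Lemma 4.2(b) with respect to $t$, we get

$$\partial_t\Phi=\sum_{\nu=1}^3p_\nu^2\big(\lambda_1'\|\eta_1^\nu\|^2+\|\eta_2^\nu\|^2\big),\qquad\lambda_1'+t^{-2}=\lambda_1'\|\eta_1^0\|^2+\|\eta_2^0\|^2 .$$

Adding $\tau_1^2$ times the second equation to the first shows that $\partial_t\Phi=\|y_2\|^2-\tau_2^2$ at $Z(t,p)$. If this number is zero, then $Z(t,p)\in\mathcal B^2$, and (4.5) gives $\Theta=\Phi$. With $\ell(z):=\alpha_2-g_2^Ty^2$ we have $\ell(Z(t,p))=u_2(\lambda(t))$ when $p_2=1$. This proves (c).

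In (d), put $\epsilon:=(\Theta-\Phi)^{1/2}$. By (4.5), $y^\nu=p_\nu\eta^\nu+O(\epsilon)$ for $\nu=0,\dots,3$. Substitution into $\tau_1^2=\|y_1\|^2$ shows that $\tau_1$ differs by $O(\epsilon)$ from the positive number in (4.6). The same then follows for $\tau_2$ and all $y^\nu$. ∎

## 5 Problems with slow convergence

In this section $\mathcal K=(\mathcal K^l)^m$ with $l\ge3$, and $\mathcal M$ denotes the analytic manifold $\mathcal B^m$. We first show that a flat valley of $\theta$ in $\mathcal M$ slows down every regular splitting.

**Lemma 5.1** *Let $z^*\in\mathcal M$ minimize $\theta$ on $\mathcal K$, and suppose that every block of $Mz^*+q$ is nonzero. Put $f:=\theta-\theta(z^*)$. Suppose that there is an embedded analytic arc $\gamma$ in $\mathcal M$, with $\gamma(0)=z^*$ and $\gamma'(0)\ne0$, such that:*

(i) *$f\circ\gamma$ has a zero of finite order $N_0\ge3$ at $0$;*

(ii) *$\operatorname{dist}(z,\gamma)^2=O(f(z))$ for $z\in\mathcal M$ near $z^*$.*

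*Then $z^*$ is an isolated minimizer, and there is an even integer $D\ge N_0$ with the following property. For each regular $\mathcal K$-Q-splitting there is a nonempty open set of initial points from which every sequence generated by Algorithm 2.1 satisfies*

$$c\,k^{-1/(D-2)}\le\|z^k-z^*\|\le c'k^{-1/(D-2)}\qquad(k\ge1)\tag{5.1}$$

*for some $c,c'>0$.*

**Proof.** By (i) and (ii), $z^*$ is an isolated zero of $f$ on $\mathcal M$. The Hessian of $f|_{\mathcal M}$ at $z^*$ is positive semidefinite, and its kernel is spanned by $\gamma'(0)$. The Morse lemma with a parameter gives analytic coordinates $(s,\xi)$ on $\mathcal M$, centered at $z^*$ and with $s$ scalar, such that

$$f=s^D+\|\xi\|^2$$

for an even integer $D$. Restriction to $\gamma$ shows that $D\ge N_0$. We extend $s$ smoothly to a neighborhood of $z^*$ in $\Re^n$ and put $E:=f-s^D$.

Choose a small closed ball $U$ around $z^*$. A point of $(\mathcal K\cap U)\setminus\mathcal M$ has an interior block, and the corresponding block of any $w$ in the definition of $\rho$ is zero. So $\rho$ is bounded away from zero on this set. At a point of $\mathcal M$ every such $w$ is normal to $\mathcal M$, and hence

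$$\|\xi\|+|s|^{D-1}=O(\rho(z))\qquad(z\in\mathcal M\cap U).\tag{5.2}$$

In particular, $z^*$ is the only minimizer in $\mathcal K\cap U$. The sets $U_\varepsilon:=\{z\in\mathcal K\cap U\mid f(z)<\varepsilon\}$ therefore shrink to $z^*$ as $\varepsilon\to0$.

Let $z^k\in U_\varepsilon$, and write $s_k:=s(z^k)$ and $E_k:=E(z^k)$. Since $f\ge0$ on $\mathcal K$, (2.2) gives $\delta_k\le\sqrt{\varepsilon/\mu}$ and $\rho(z^{k+1})=O(\sqrt\varepsilon)$. Hence $z^{k+1}\in U_\varepsilon\cap\mathcal M$ if $\varepsilon$ is small. By convexity,

$$s_k^D-s_{k+1}^D\le D|s_k|^{D-1}|s_k-s_{k+1}|,$$

and $|s_k-s_{k+1}|=O(\delta_k)$. So (2.2) and Young's inequality yield

$$E_{k+1}+\tfrac12\mu\delta_k^2\le E_k+c_1s_k^{2D-2}.\tag{5.3}$$

By (5.2) and (2.2), $0\le E_{k+1}=O(\delta_k^2)$. Thus there is $\kappa\in(0,1)$ such that

$$E_{k+1}\le\kappa\,(E_k+c_1s_k^{2D-2}).\tag{5.4}$$

The constants $c_1$ and $\kappa$ do not depend on $\varepsilon$.

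Fix $c_2>0$ with $\kappa(c_2+c_1)<c_2$, and define

$$V:=\{z\in U_\varepsilon\mid s>0,\ E<c_2s^{2D-2}\}.$$

For small $\varepsilon$ this set is open in $\mathcal K$. It contains the points of $\mathcal M$ with $\xi=0$ and small $s>0$, so it has nonempty interior in $\Re^n$. If $z^k\in V$, then (5.3) gives

$$|s_{k+1}-s_k|\le c_3s_k^{D-1}.\tag{5.5}$$

Hence $s_{k+1}/s_k$ is as close to $1$ as we wish when $\varepsilon$ is small. By (5.4), $z^{k+1}\in V$.

Now let $z^0\in V$. By (5.5), $s_{k+1}^{2-D}\le s_k^{2-D}+c_4$ for all $k$, which gives the lower bound in (5.1). By (5.2) and (2.2), $f(z^{k+1})^{(D-1)/D}=O(\delta_k)$. Lemma 2.2, with $D-1$ in place of $d$, gives the upper bound. ∎

When $m$ is odd, one cone is left over after the others have been paired. We use it to approximate a square root.

**Lemma 5.2** *Let $l\ge3$. There are a strictly convex quadratic function $\Psi$ on $\Re^l$, a linear function $v(x)$ that is nonnegative on $\mathcal K^l$, and an analytic curve $Y(v)\in\mathcal B$, defined near $v=1$ and satisfying $v(Y(v))=v$, such that:*

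(a) *$\Psi(x)+2\sqrt{v(x)}\ge0$ on $\mathcal K^l$;*

(b) *$\|x-Y(v(x))\|^2=O\big(\Psi(x)+2\sqrt{v(x)}\big)$ for $x\in\mathcal B$ near $Y(1)$;*

(c) *$\Psi(Y(v))+2\sqrt v$ has a zero of order exactly $2(l-2)$ at $v=1$.*

**Proof.** Put $e:=l-2$. In suitable linear coordinates,

$$\mathcal K^l=\{(v,v',y)\in\Re\times\Re\times\Re^e\mid v,v'\ge0,\ vv'\ge\|y\|^2\}.$$

We use the classical Padé approximant

$$R(v):=\sqrt v\,\frac{(1+\sqrt v)^{2e}-(1-\sqrt v)^{2e}}{(1+\sqrt v)^{2e}+(1-\sqrt v)^{2e}}.$$

The difference $\sqrt v-R(v)$ is nonnegative and has a zero of order $2e$ at $v=1$. The function $R(v)/v$ is rational in $v$, positive at $0$, and zero at infinity. Its poles are the numbers $-a_j$, where $a_j=\tan^2\frac{(2j-1)\pi}{4e}$ for $1\le j\le e$. They interlace with its zeros $-\tan^2\frac{j\pi}{2e}$, $1\le j<e$. Hence there are $b_j>0$ such that

$$2R(v)=\sum_{j=1}^eb_jX_j(v),\qquad X_j(v):=\frac{b_ja_jv}{v+a_j}.$$

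Put $Y(v):=(v,\|X(v)\|^2/v,X(v))$ and $\Psi_0:=v'+\sum_j(y_j^2/a_j-2b_jy_j)$. For $v>0$,

$$\Psi_0=-2R(v)+\sum_{j=1}^e\Big(\frac1{a_j}+\frac1v\Big)(y_j-X_j(v))^2+\Big(v'-\frac{\|y\|^2}v\Big).$$

So $\Psi_0$ satisfies (a)–(c).

It remains to obtain strict convexity. A nontrivial linear combination of $1,X_1,\dots,X_e$ has a nonzero numerator of degree at most $e$, so it cannot vanish to order $e+1$ at $v=1$. Such combinations therefore realize every Taylor polynomial of degree $e$ at $v=1$. Choose affine functions $\ell_1(y)$ and $\ell_2(y)$ such that $v-\ell_1(y)$ and $v'-\ell_2(y)$ are $O(|v-1|^{e+1})$ along $Y$. Then $\Psi:=\Psi_0+(v-\ell_1(y))^2+(v'-\ell_2(y))^2$ has all the required properties. ∎

We can now prove the main theorem.

**Theorem 5.1** *Let $\mathcal K=(\mathcal K^l)^m$, where either $m=1$ and $l\ge3$, or $m\ge2$ and $l\ge17$. There are a symmetric strictly $\mathcal K$-copositive matrix $M$, a vector $q$, a solution $z^*$ of (1.1) and an even integer $D\ge4$ such that:*

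(a) *$z^*$ is an isolated global minimizer of $\theta$ on $\mathcal K$, and $z^*+Mz^*+q\in\operatorname{int}\mathcal K$;*

(b) *for each regular $\mathcal K$-Q-splitting of $M$, there is a nonempty open set of initial points from which every sequence generated by Algorithm 2.1 converges to $z^*$ at the exact rate (5.1);*

(c) *if $m=1$, then $D=4$;*

(d) *if $m\ge2$, then the diagonal blocks of $M$ are positive definite and*

$$2\,(l/17)^m\le D\le(2l)^m .$$

**Proof.** We will construct a quadratic function $F\ge0$ on $\mathcal K$ whose quadratic part is strictly copositive, together with an arc $\gamma$ in $\mathcal M$ for which $F$ satisfies (i) and (ii) of Lemma 5.1. Given these, put $z^*:=\gamma(0)$ and define $M$ and $q$ by

$$\theta(z):=F(z)-F(0)+\varepsilon\sum_{i=1}^mz_i^TJz_i,\qquad J=\operatorname{diag}(1,-I),$$

with a small $\varepsilon>0$. The added sum is nonnegative on $\mathcal K$ and vanishes on $\mathcal M$. So strict copositivity, the minimality of $z^*$, and conditions (i) and (ii) are preserved. Positive definiteness of diagonal blocks is preserved as well.

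The $i$th block of $Mz^*+q$ is the sum of $\nabla_iF(z^*)\in\mathcal K^l$ and $2\varepsilon Jz_i^*\in\mathcal K^l\setminus\{0\}$. It is therefore nonzero, and by complementarity it is a positive multiple of $Jz_i^*$. Hence Lemma 5.1 gives (a) and (b) with $D\ge N_0$. Comparison with Theorem 3.2 shows that $D\le d+1$. As $D$ is even, this means $D\le4$ if $m=1$, and $D\le(2l)^m$ if $m\ge2$. It remains to construct $F$ and $\gamma$.

*One cone.* In the coordinates of Lemma 5.2, take

$$F:=(v-1)^2+(v')^2+y_2^2+\dots+y_{l-2}^2,\qquad\gamma(s):=\big(1,s^2,(s,0,\dots,0)\big).$$

The quadratic part of $F$ is strictly copositive, and $F(\gamma(s))=s^4$. On $\mathcal B$ near $\gamma(0)$ we have $v'=\|y\|^2/v$, and so $z=\gamma(y_1)+O(\sqrt F)$. Thus $N_0=4$, which proves (c).

*Several cones: the function $F$.* Put

$$h:=\lfloor m/2\rfloor,\qquad r:=\lfloor(l-9)/8\rfloor\ge1,\qquad N:=r(r+1).$$

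Since $l\le8(r+2)$ and $r(r+1)/(r+2)^2\ge2/9$, we have $N\ge(l/17)^2$. Group the first $2h$ blocks of $z$ into pairs $z^{(1)},\dots,z^{(h)}$. If $m$ is odd, let $x$ be the last block and let $v=v(x)$. On a pair, put $\chi:=\tau_1-\tau_2$. Finally, put

$$p^\circ:=(0,1,1),\qquad p(v):=\Big(1,\frac{v-1}2,\frac{v+1}2\Big),\qquad\omega(t):=1+\sigma(t).$$

Then

$$\Phi(t,p^\circ)=0,\qquad1+v+\Phi(t,p(v))=\omega(t)+\frac v{\omega(t)}.\tag{5.6}$$

With $\Theta$ and $\ell$ from Proposition 4.2, define

$$F:=\sum_{j=1}^{h-1}\Big[\Theta(z^{(j)},p^\circ)+\big(\chi(z^{(j+1)})-\ell(z^{(j)})\big)^2\Big]+G,$$

$$G:=\begin{cases}\Theta(z^{(h)},p^\circ)+\ell(z^{(h)})^2&\text{if $m$ is even},\\ \Theta(z^{(h)},p(v))+1+v+\Psi(x)&\text{if $m$ is odd}.\end{cases}$$

For odd $m$, with $t=t(z^{(h)})$, identity (5.6) gives

$$G=\big[\Theta(z^{(h)},p(v))-\Phi(t,p(v))\big]+\frac{(\omega(t)-\sqrt v)^2}{\omega(t)}+\big[\Psi(x)+2\sqrt v\big].\tag{5.7}$$

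By Proposition 4.2(a) and Lemma 5.2(a), we have written $F$ as a sum of nonnegative terms wherever all $\tau_i$ are positive. By continuity, $F\ge0$ on $\mathcal K$.

For even $m$, the quadratic part of $F$ is $\sum_j\Theta(z^{(j)},0)$ plus squares of linear functions. It is strictly copositive with positive definite diagonal blocks by Proposition 4.2(b). For odd $m$, the term with $j=h$ becomes $\Theta(z^{(h)},(0,\frac v2,\frac v2))$, and a positive definite form in $x$ is added. The former is nonnegative for $z^{(h)}\in\mathcal K^l\times\mathcal K^l$ and all real $v$, by Proposition 4.2(a) and continuity. So a zero of the quadratic part in $\mathcal K$ must have $x=0$, and then $z=0$. The diagonal blocks are again positive definite.

*The arc $\gamma$.* Put $Z_j(t):=Z(t,p^\circ)$ for $j=1,\dots,h$, except that $Z_h(t):=Z(t,p(\omega(t)^2))$ when $m$ is odd. By (5.6), $\partial_t\Phi$ vanishes both at $(t,p^\circ)$ and at $(t,p(\omega(t)^2))$. So Proposition 4.2(c) shows that $Z_j(t)\in\mathcal B^2$ and that $\Theta=\Phi$ along each $Z_j$.

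The function $\chi(Z_j(t))=\tau_1\cdot(1-1/t)$ has a simple zero at $t=1$. We can therefore define analytic functions $t_j(s)$ with $t_j(0)=1$ by

$$t_1=1+s,\qquad\chi(Z_{j+1}(t_{j+1}))=\tilde\sigma(t_j)\quad(1\le j<h).\tag{5.8}$$

Let $\gamma(s)$ have the components $Z_1(t_1),\dots,Z_h(t_h)$, followed by $Y(\omega(t_h)^2)$ if $m$ is odd. This arc lies in $\mathcal M$, and $\gamma'(0)\ne0$ because $t(Z_1(t_1))=1+s$.

By Lemma 4.2(d) and induction, $\sigma(t_j(s))$ has a zero of order $N^j$ at $s=0$. All terms of $F$ vanish along $\gamma$, except for $\ell(z^{(h)})^2=\tilde\sigma(t_h)^2$ in the even case and the last term of (5.7) in the odd case. Hence (i) holds with

$$N_0=2N^h\quad(m\text{ even}),\qquad N_0=2(l-2)N^h\quad(m\text{ odd}).$$

In both cases $N_0\ge\max\{4,\,2(l/17)^m\}$.

*Condition (ii).* Let $z\in\mathcal M$ be near $\gamma(0)$. Put $\epsilon:=\sqrt{F(z)}$ and $\bar t_j:=t(z^{(j)})$. Each of the nonnegative terms of $F$ is at most $\epsilon^2$. If $m$ is odd, (5.7) and Lemma 5.2(b) give

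$$v=\omega(\bar t_h)^2+O(\epsilon),\qquad x=Y(\omega(\bar t_h)^2)+O(\epsilon).$$

For either parity, Proposition 4.2(d) then gives $z^{(j)}=Z_j(\bar t_j)+O(\epsilon)$ for all $j$. The squared terms in $F$ show that

$$\chi(Z_{j+1}(\bar t_{j+1}))=\tilde\sigma(\bar t_j)+O(\epsilon).$$

Put $s:=\bar t_1-1$. Comparison with (5.8) gives $\bar t_j=t_j(s)+O(\epsilon)$ by induction on $j$. Thus $z=\gamma(s)+O(\epsilon)$. This is (ii), and the proof of (d) is complete. ∎

## 6 Concluding Remarks

We have bounded the rate of convergence of regular matrix splitting methods for every symmetric affine SOCCP on which the iterates remain bounded. The bound is exact for one cone. For $m\ge2$ cones of a common dimension $l\ge17$, its exponent is correct up to a constant factor per cone. Since the proof of Theorem 3.2 would turn any better exponent in (3.3) into a better rate, the gradient inequality is sharp in the same sense.

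The estimates use the algorithm only through the inequalities (2.2). They therefore hold for any method with iterates in $\mathcal K$ that satisfies such inequalities with fixed constants. This includes splittings that vary with $k$, provided that they are bounded and uniformly regular.

The slow problems are degenerate, and (5.1) involves constants that we have not estimated. It is a worst-case statement and does not describe typical problems. We have not closed the gap between the constants $1/17$ and $2$. It also remains open whether $\prod_{i\in\mathcal I}n_i$ gives the correct order when the cones have very different dimensions.
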